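# ESTIMATION OF A SOBOLEV REGRESSION FUNCTION UNDER AN ARBITRARY TARGET MEASURE: MINIMAX RISK AND MULTIFRACTAL SPECTRUM

Claude

*Autonomous unpublished manuscript*

## Summary

We study how the error of estimating a regression function is distributed over its domain. The function lies in a Sobolev class $W_r^m$ on the $d$-dimensional cube, with $1<r<\infty$ and $mr>d$, and the response has bounded conditional variance. We obtain:

1) a formula, exact up to constant factors at every sample size, for the minimax $L_q(\nu)$ risk, $1\le q<\infty$, under an arbitrary probability measure $\nu$. It holds for every design if $m=1$, and for every doubling design if $m\ge2$;

2) the exponent of this risk in terms of the Rényi dimensions of $\nu$;

3) the Hausdorff dimension of the set on which a fixed, least favourable function forces a given speed of the mean square error.

In 2) and 3) the design has a density bounded away from zero and infinity.

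## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y$ is real and $X$ has law $\mu$ on $Q=[0,1)^d$. Fix an integer $m\ge1$ and numbers $1<r<\infty$, $1\le q<\infty$, with

$$s=m-d/r>0 .$$

Let $W$ be the class of continuous functions $\eta$ on $Q$ with $\sup|\eta|\le1$ and $\|D^m\eta\|_r\le1$. Here $D^m\eta$ is the array of weak derivatives of order $m$, and the norm is taken with respect to Lebesgue measure $\lambda$.

ASSUMPTION (A). $\mathrm E(Y|X)=\eta(X)$ with $\eta\in W$, and $\operatorname{Var}(Y|X)\le1$.

For $d=1$, Noda [14] carried Wahba's analysis [20] of density estimators over to kernel regression. Under Sobolev conditions he obtained the speed $n^{-2s/(2s+1)}$ for the mean square error at a prescribed point. If the error is instead integrated with respect to $\lambda$, the best speed is the faster $n^{-2m/(2m+d)}$ (Stone [19], Nemirovski [12]). Thus a function of the class cannot be difficult to estimate at all points at once, and we ask at which points it can be.

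For a probability measure $\nu$ on $Q$ put

$$\text{(1.1)}\qquad R_n(\mu,\nu)=\inf_{\hat\eta}\ \sup\ \mathrm E\int|\hat\eta(x)-\eta(x)|^q\,\nu(dx).$$

The supremum is over all $\eta$ and all laws satisfying (A) with design $\mu$. Estimators are jointly measurable in $x$ and the sample. A point mass $\nu$ gives the pointwise problem, and $\nu=\lambda$ gives the global one. A general pair $(\mu,\nu)$ gives regression under covariate shift.

Let $\mathcal D_j$ be the partition of $Q$ into dyadic cubes of side $2^{-j}$, and let $I_j(x)$ be its member containing $x$. For a dyadic cube $I$, write $h_I$ for its side, $3I$ for the concentric cube of side $3h_I$, and $\hat I=3I\cap Q$. We use the following conditions, the third of which implies the second:

1° $m=1$, and $\mu$ is arbitrary;

2° $\mu(\hat I)\le\Delta\,\mu(I)$ for some constant $\Delta$ and every dyadic cube $I$ (doubling);

3° $\mu$ has a density $g$ with $0<g_0\le g\le g_1<\infty$.

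For real $k\ge1$, let $\mathcal A_k$ be the set of finitely supported families $(a_I)$, indexed by the dyadic cubes, such that

$$\text{(1.2)}\qquad 0\le a_I\le h_I^s,\qquad n\mu(\hat I)\,a_I^2\le k .$$

Define

$$\text{(1.3)}\qquad \Phi_n(\mu,\nu)=\sup_{k\ge1}\ \sup_{(a_I)\in\mathcal A_k}\ \frac{\int\max_{I\ni x}a_I^q\;\nu(dx)}{e^k+\sum_I(a_I/h_I^s)^r}.$$

Our main result (Theorem 3.1) is that, under 1° or 2°,

$$\text{(1.4)}\qquad c\,\Phi_n(\mu,\nu)\le R_n(\mu,\nu)\le C\,\Phi_n(\mu,\nu)\qquad\text{for all } n \text{ and all } \nu .$$

The constants depend only on $d,m,r,q$ and, under 2°, on $\Delta$. No logarithmic factor is lost, and $\nu$ may be singular with respect to $\mu$ or vary with $n$.

To interpret (1.3), put a bump of height $a_I$ on each cube $I$, independently with probability $p$. By (1.2), such a bump cannot be reliably recognized if $p\le e^{-k}$. The Sobolev constraint asks that $p\sum(a_I/h_I^s)^r\le1$. The content of (1.4) is that priors of this form, with a single value of $p$, are always least favourable up to a constant.

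Under 3° we prove two further results. Theorem 4.1 computes the exponent of $R_n$ from one Rényi dimension of $\nu$, whose order solves a fixed point equation. Theorem 5.1 treats a function $\eta$ which does not change with $n$. Consider the set of points at which the mean square error is at least $n^{-t-o(1)}$ along a subsequence. For the best estimator and the worst $\eta$, its Hausdorff dimension is

$$\text{(1.5)}\qquad d-rm+\frac{rd\,t}{2(1-t)},\qquad \frac{2s}{2s+d}\le t\le\frac{2m}{2m+d}.$$

In particular, the speed of Wahba and Noda is unavoidable only on a set of dimension zero.

The closest earlier work is as follows. For regular designs and $\nu=\lambda$, the rates, with their change of regime at $q=r(2m+d)/d$, go back to Nemirovski [12]. Gaïffas [6] treats one point under a degenerate design, and Cai and Low [4] treat shrinking neighbourhoods of a point. Under covariate shift, Kpotufe and Martinet [10] (for classification) and Pathak, Ma and Wainwright [15] obtain rates for Hölder smoothness at most one, optimal over families of pairs $(\mu,\nu)$. Schmidt-Hieber and Zamolodtchikov [17] obtain local rates for Lipschitz functions under doubling designs. Pathak, Wainwright and Xiao [16] characterize the risk for ellipsoids and quadratic loss, corresponding here to $r=q=2$, by a variational problem over covariance operators. We know of no earlier determination of (1.1) for arbitrary $\nu$ and general $r,q$.

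There are also deterministic analogues. Kesseböhmer and Niemann [9], building on Birman and Solomyak [1], express approximation orders of Sobolev classes in $L_q(\nu)$ through the multifractal spectrum of $\nu$. Jaffard [8] gives the spectrum of Hölder singularities of Sobolev functions.

Below, $c$ and $C$ denote positive constants which may change from line to line. In Sections 2 and 3 they depend only on $d,m,r,q$ and on the constants in 2° or 3°, when these are assumed.

## 2. Local estimators

Polynomials always have total degree less than $m$. For a dyadic cube $J$ let

$$\omega(J)=\inf_P\ \sup_{\hat J}|\eta-P| ,$$

the infimum being over polynomials. If $I\subset J$, then $\hat I\subset\hat J$ and so $\omega(I)\le\omega(J)$.

Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator over cubes. It is bounded on $L_p$ for $p>1$ (see [18]).

LEMMA 2.1. *For each $\eta\in W$ there is a measure $\kappa$ with $\kappa(Q)\le1$ such that*

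$$\text{(2.1)}\qquad \omega(J)\le C\,B(I),\qquad\text{where } B(I)=h_I^s\,\kappa(I)^{1/r},$$

*whenever $I$ is $J$ or a child of $J$.*

PROOF. Choose $p$ with $\max(1,d/m)<p<r$. The set $\hat J$ is a box with sides between $h_J$ and $3h_J$. The Sobolev–Poincaré inequality ([3], Section 4.3) therefore gives

$$\omega(J)\le Ch_J^m\Big(h_J^{-d}\int_{\hat J}|D^m\eta|^p\,d\lambda\Big)^{1/p}\le Ch_J^m\,G(u)\qquad(u\in J),$$

where $G=\{\mathcal M(|D^m\eta|^p1_Q)\}^{1/p}$. Since $r/p>1$, we have $\|G\|_r\le C_0$. Put $d\kappa=(G/C_0)^r d\lambda$. Raising the last display to the power $r$ and averaging over $u\in I$ gives (2.1). ∎

Write

$$k(J,a)=n\mu(\hat J)a^2 .$$

The next lemma uses the median-of-means device of [13].

LEMMA 2.2. *Assume 1° or 2°. There is a constant $C_1$ with the following property. If $0<a\le1$ and $k(J,a)\ge1$, there is an estimator $T_{J,a}$ such that, under* (A) *and for every $x\in J$, the variable*

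$$V_{J,a}(x)=\big(|T_{J,a}(x)-\eta(x)|-C_1\omega(J)-C_1a\big)_+$$

*satisfies*

$$\text{(2.2)}\qquad \mathrm E\,V_{J,a}(x)^q\le C a^q e^{-2k(J,a)} .$$

PROOF. We first construct, from $n'\ge1$ observations, an estimator $F_J$ with

$$\text{(2.3)}\qquad \mathrm E\big(|F_J(x)-\eta(x)|-C\omega(J)\big)_+^2\le \frac{C}{n'\mu(\hat J)} .$$

Under 1°, let $\mathcal S$ consist of the single set $\hat J$. Under 2°, let $\mathcal S$ consist of the dyadic subcubes of $J$ of side $2^{-\ell}h_J$. Here $\ell=\ell(d,m)$ is so large that every polynomial $P$ varies by at most $\frac12\sup_J|P|$ on each subcube. The parent of a cube $I$ lies in $\hat I$, so in both cases $\mu(A)\ge c\mu(\hat J)$ for $A\in\mathcal S$.

Let $N_A$ be the number of design points in $A$. If some $N_A$ vanishes, put $F_J=0$. Otherwise let $F_J$ be the polynomial minimizing

$$\sum_{A\in\mathcal S}N_A^{-1}\sum_{X_i\in A}\{Y_i-P(X_i)\}^2 .$$

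The quadratic form $\sum_AN_A^{-1}\sum_{X_i\in A}P(X_i)^2$ is at least $\frac14\sup_JP^2$. Its reproducing kernel is therefore bounded by 4 in absolute value at the points concerned. Hence $F_J(x)=\sum w_iY_i$, where the weights reproduce polynomials and $|w_i|\le4/N_A$ for $X_i\in A$.

Given the design, the bias is thus at most $C\omega(J)$ and the variance at most $16\sum_A1/N_A$. Both $\mathrm E[N_A^{-1};N_A\ge1]$ and $\mathrm P\{N_A=0\}$ are at most $2/(n'\mu(A))$. Since $|\eta|\le1$, (2.3) follows.

Now put $k=k(J,a)$, and let $L$ be the least odd integer with $L\ge k+q$, so that $L\le(q+3)k$. If $n<L$, then $a^2\ge1/(q+3)$, and $T_{J,a}=0$ will do for large $C_1$.

Otherwise form $L$ disjoint groups of $\lfloor n/L\rfloor$ observations, and let $T_{J,a}(x)$ be the median of the $L$ values $F_J(x)$. For each group the right side of (2.3) is at most $C_2a^2$. Put $y_0=2e^2\sqrt{C_2}$. If the median deviates by a given amount, so do at least half of the groups. Hence, for $y\ge y_0$,

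$$\mathrm P\{|T_{J,a}(x)-\eta(x)|>C\omega(J)+ya\}\le 2^L(C_2/y^2)^{L/2}\le e^{-2k}(y_0/y)^{q+1}.$$

Integration in $y$ gives (2.2). ∎

We combine local estimators by successive projections. This is a variant of the methods of Lepski, Mammen and Spokoiny [11] and of Goldenshluger and Nemirovski [7].

LEMMA 2.3. *Let $\Gamma_1,\dots,\Gamma_L$ be compact intervals, and let $y_0,z$ be real numbers. Let $y_i$ be the point of $\Gamma_i$ nearest to $y_{i-1}$, and put $d_i=\operatorname{dist}(z,\Gamma_i)$. Then*

$$|y_L-z|\le\max\{|y_0-z|,d_1,\dots,d_L\},\qquad |y_L-z|\le \operatorname{length}(\Gamma_l)+\max_{i\ge l}d_i\quad(1\le l\le L).$$

PROOF. The point $y_i$ lies between $y_{i-1}$ and the point of $\Gamma_i$ nearest to $z$. Therefore $|y_i-z|\le\max(|y_{i-1}-z|,d_i)$. Also $|y_l-z|\le\operatorname{length}(\Gamma_l)+d_l$. Both assertions follow by iteration. ∎

## 3. The order of the minimax risk $R_n(\mu,\nu)$

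In this section $\Phi=\Phi_n(\mu,\nu)$. Taking $k=1$ and the single nonzero term $a_Q=n^{-1/2}$ in (1.3), we see that

$$\text{(3.1)}\qquad n^{-q/2}/(e+1)\le\Phi\le1 .$$

Fix smooth functions $\varphi_I$ with $1_I\le\varphi_I\le1_{3I}$ and $|D^m\varphi_I|\le Ch_I^{-m}$.

We shall use the following elementary fact. Suppose that $Y-\eta(X)$ is standard normal and independent of $X$. Let $P_0,P_1$ be the laws of the sample for two regression functions differing by $b\varphi_I$, where $|b|\le1$. Then $Z=dP_1/dP_0$ satisfies

$$\text{(3.2)}\qquad \mathrm E_1Z=\Big(\int e^{b^2\varphi_I^2}\,d\mu\Big)^n\le\exp\{2nb^2\mu(\hat I)\}.$$

The lower bound uses sparse two-point priors, as in Donoho and Johnstone [5], placed here on nested cubes.

LEMMA 3.1. *For every $m$, $\mu$ and $\nu$ we have $R_n(\mu,\nu)\ge c\Phi$, even if the errors are known to be standard normal.*

PROOF. Fix $k\ge1$ and $(a_I)\in\mathcal A_k$. Proceed from large cubes to small ones, and retain $I$ if $a_I>0$ and $a_I>2a_J$ for every retained $J\supsetneq I$. The retained family $\mathcal F$ satisfies

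$$\text{(3.3)}\qquad \max_{I\ni x}a_I\le2\max_{I\in\mathcal F,\ I\ni x}a_I ,$$

an empty maximum being zero. Put

$$c_I=(a_I/h_I^s)^r\le1,\qquad p=\tfrac12\Big(e^k+\sum_{\mathcal F}c_I\Big)^{-1}.$$

Let $\xi_I$, $I\in\mathcal F$, be independent Bernoulli variables with mean $p$, and set

$$\eta_\xi=\varepsilon\sum_{\mathcal F}\xi_Ia_I\varphi_I .$$

Since $a_I\le h_I^s$, we have $\sup|\eta_\xi|\le C\varepsilon$.

To bound the derivatives, put $b_I=\xi_Ia_Ih_I^{-m}$. For $f\ge0$,

$$\int f\sum b_I1_{3I}\,d\lambda\le3^d\int(\mathcal Mf)\sum b_I1_I\,d\lambda .$$

By duality, $\|\sum b_I1_{3I}\|_r\le C\|\sum b_I1_I\|_r$, a known inequality [2]. Along a decreasing chain in $\mathcal F$ the nonzero $b_I$ at least double, so $\sum b_I1_I\le2\max b_I1_I$. Consequently

$$\|D^m\eta_\xi\|_r^r\le C\varepsilon^r\sum b_I^rh_I^d=C\varepsilon^r\sum\xi_Ic_I .$$

Fix a constant $\varepsilon\le\frac12$ so small that $\eta_\xi\in W$ whenever $\sum\xi_Ic_I\le2$.

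Let $x$ be covered by $\mathcal F$, and let $I$ be the smallest cube of $\mathcal F$ containing $x$. This cube attains the maximum on the right of (3.3). By Markov's inequality, $\sum_{J\ne I}\xi_Jc_J\le1$ with probability at least $\frac12$. Condition on such values of the $\xi_J$, $J\ne I$. Both values of $\xi_I$ then give functions in $W$, and these differ by $\varepsilon a_I$ at $x$.

By (3.2) and (1.2), $\mathrm E_1Z\le e^{k/2}$, so that $P_1\{Z\le e^k\}\ge1-e^{-1/2}$. On the event $\{Z\le e^k\}$ we have $p\,dP_1\le(1-p)\,dP_0$. The conditional Bayes risk of any estimator at $x$ is therefore at least

$$(\varepsilon a_I/2)^q\int\min\{(1-p)\,dP_0,\ p\,dP_1\}\ge c\,p\,a_I^q .$$

The maximal risk over $W$ is at least the prior expectation of the risk restricted to $\{\eta_\xi\in W\}$. Integrating with respect to $\nu$ and using (3.3), we obtain $R_n\ge cp\int\max_{I\ni x}a_I^q\,d\nu$. This proves the lemma. ∎

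We turn to the upper bound. An *amplitude* is a number $a\in\{1,\frac12,\frac14,\dots\}$. Call a pair $(J,a)$ *important* if

$$\text{(3.4)}\qquad a\le h_J^s\qquad\text{and}\qquad \nu(J)\,a^q>4\Phi\,(a/h_J^s)^r .$$

This says that missing a bump of height $a$ on $J$ causes a loss which is large compared with the share of the Sobolev norm that the bump uses.

Let $U(a,k)$ be the union of the cubes $J$ for which $(J,a)$ is important and $k(J,a)\le k$.

LEMMA 3.2. *For every $k\ge1$,*

$$\sum_a a^q\,\nu(U(a,k))\le4\Phi e^k .$$

PROOF. It suffices to bound the sum $\Sigma$ over any finite set of amplitudes. For each such $a$, take the maximal cubes among those defining $U(a,k)$. They are disjoint, and they are finite in number because $h_J^s\ge a$. This gives a finite set of pairs $(J,a)$ with $\Sigma=\sum\nu(J)a^q$.

Let $a_J$ be the largest amplitude paired with $J$, or zero if there is none. Then $(a_J)\in\mathcal A_k$. At a given point each amplitude occurs at most once, so

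$$\Sigma\le2\int\max_{J\ni x}a_J^q\,d\nu .$$

By (3.4), $\sum(a_J/h_J^s)^r\le\Sigma/(4\Phi)$. The definition (1.3) now gives $\Sigma\le2\Phi e^k+\Sigma/2$. ∎

Assume 1° or 2°. Call $(J,a)$ *selected* if it is important and $k(J,a)\ge1$. There are finitely many selected pairs, since they satisfy $n^{-1/2}\le a\le h_J^s$.

The estimator $\hat\eta(x)$ is defined as follows. For each amplitude $a$, let $J(x,a)$ be the smallest cube $J\ni x$ for which $(J,a)$ is selected, if there is one. Form the interval with centre $T_{J(x,a),a}(x)$ and radius $C_1a$. Order these intervals by decreasing size of $J(x,a)$, breaking ties by amplitude. Starting from $y_0=T_{Q,n^{-1/2}}(x)$, project successively as in Lemma 2.3, and let $\hat\eta(x)$ be the last value.

Let $V(x)$ be the largest of $V_{Q,n^{-1/2}}(x)$ and the variables $V_{J(x,a),a}(x)$. Lemma 2.3 and the monotonicity of $\omega$ give

$$\text{(3.5)}\qquad |\hat\eta(x)-\eta(x)|\le C\{a+\omega(J)\}+V(x)$$

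for every selected pair $(J,a)$ with $x\in J$, and also for $(J,a)=(Q,n^{-1/2})$.

Fix $\eta\in W$, and take $\kappa$ and $B$ from Lemma 2.1. Let $u_J$ be the least amplitude selected with $J$, if there is one. Call $J$ *active* if $u_J$ exists and $u_J\le B(J)$. Only finitely many cubes are active, so the maximal inactive cubes form a finite partition $\mathcal P$ of $Q$.

If $I\in\mathcal P$ and $I\ne Q$, then the parent $I^*$ of $I$ is active. If $I=Q$, we set $u_{I^*}=n^{-1/2}$. From (3.5) and (2.1),

$$\text{(3.6)}\qquad \mathrm E\int|\hat\eta-\eta|^q\,d\nu\le C\Big\{\mathrm E\int V^q\,d\nu+\sum_{I\in\mathcal P}\nu(I)B(I)^q+\sum_{I\in\mathcal P}\nu(I)u_{I^*}^q\Big\}.$$

We show that each of the three terms is at most $C\Phi$.

**I. The term $\mathrm E\int V^q\,d\nu$**

If $i\le k(J(x,a),a)<i+1$, then $x\in U(a,i+1)$. Hence (2.2), (3.1) and Lemma 3.2 give

$$\mathrm E\int V^q\,d\nu\le Cn^{-q/2}+C\sum_{i\ge1}e^{-2i}\sum_aa^q\,\nu(U(a,i+1))\le C\Phi .$$

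**II. The term $\sum\nu(I)B(I)^q$**

Let $I\in\mathcal P$ with $B(I)>0$, and let $a$ be the amplitude in $(B(I)/2,B(I)]$. Then $a\le h_I^s$. Since $I$ is inactive, $(I,a)$ is not selected. There are two possibilities.

If $(I,a)$ is not important, then $\nu(I)a^q\le4\Phi(a/h_I^s)^r\le4\Phi\,\kappa(I)$.

If $(I,a)$ is important, then $k(I,a)<1$, and so $I\subset U(a,1)$.

The cubes of $\mathcal P$ are disjoint. By Lemma 3.2, the term is therefore at most $2^q(4\Phi+4e\Phi)$.

**III. The term $\sum\nu(I)u_{I^*}^q$**

The case $\mathcal P=\{Q\}$ is covered by (3.1). Otherwise write $J=I^*$. If $k(J,u_J)<4$, then $I\subset U(u_J,4)$. By Lemma 3.2, all such cubes $I$ together contribute at most $4e^4\Phi$.

Let $\mathcal G$ be the set of the remaining parents, and suppose that it is not empty. For $J\in\mathcal G$ we have $k(J,u_J/2)\ge1$. By the minimality of $u_J$, the pair $(J,u_J/2)$ is not important, although $(J,u_J)$ is. This forces $q>r$. The second inequality in (3.4) can then be written as

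$$(a/h_J^s)^r>w_J,\qquad\text{where } w_J=\Big(\frac{4\Phi}{\nu(J)h_J^{sq}}\Big)^{r/(q-r)} .$$

As $(J,u_J/2)$ is not important,

$$\text{(3.7)}\qquad \nu(J)(u_J/2)^q\le4\Phi\,\{u_J/(2h_J^s)\}^r\le4\Phi\,w_J .$$

As $(J,u_J)$ is important and $J$ is active,

$$\text{(3.8)}\qquad w_J<(u_J/h_J^s)^r\le\kappa(J).$$

If $J'\subset J$ lies $l$ levels below $J$, the definition of $w$ gives $w_J\le2^{-lsqr/(q-r)}w_{J'}$. Every member of $\mathcal G$ contains a minimal member, and the minimal members are disjoint. Summing a geometric series over the ancestors of each minimal member and using (3.8), we get

$$\sum_{J\in\mathcal G}w_J\le C\sum_{J'\text{ minimal}}w_{J'}\le C\kappa(Q)\le C .$$

By (3.7), $\sum_{\mathcal G}\nu(J)u_J^q\le C\Phi$, as required.

Lemma 3.1, together with (3.6) and I–III, establishes the main theorem.

THEOREM 3.1. *Let $1<r<\infty$, $mr>d$ and $1\le q<\infty$. Assume 1° or 2°. Then, for every $n\ge1$ and every probability measure $\nu$ on $Q$,*

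$$c\,\Phi_n(\mu,\nu)\le R_n(\mu,\nu)\le C\,\Phi_n(\mu,\nu).$$

*The constants depend only on $d,m,r,q$ and, under 2°, on $\Delta$. The lower bound holds for every design.*

*Remark* 3.1. The estimator uses $\nu$, the parameters of the class and of the loss, and the masses $\mu(\hat I)$. Under 3° the density need not be known. Indeed, Lemma 2.2 then holds with $\lambda$ in place of $\mu$ in the definition of $k(J,a)$, with constants depending on $g_0$. The estimator built from $\lambda$ thus has risk at most $C\Phi_n(\lambda,\nu)$. Dividing all the $a_I$ in (1.3) by a constant shows that $\Phi_n(\lambda,\nu)$ and $\Phi_n(\mu,\nu)$ are comparable.

*Remark* 3.2. If $q=2\le r$, an estimator linear in the responses, with nonrandom windows, is already optimal in order. To see this, call $J$ active whenever $u_J$ exists. Then $\mathcal P$ does not depend on $\eta$. On $I\in\mathcal P$ use $F_{I^*}$ computed from the whole sample, or $F_Q$ if $I=Q$. By (2.3) its mean square error is at most $C\{B(I)^2+u_{I^*}^2\}$, and II and III apply with $\mathcal G$ empty. For $m=1$ this is a Nadaraya–Watson window estimator with a variable window.

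*Remark* 3.3. Some condition on the design is needed when $m\ge2$. Take $d=1$, $m=2$, $\mu=\delta_0$ and $\nu=\delta_x$. The functions $\eta(u)=\pm u$ cannot be distinguished, so $R_n\ge x^q$. On the other hand, $\Phi_n\le x^{sq}+Cn^{-q/2}$ with $s>1$. We do not determine the risk for $m\ge2$ under designs which are not doubling.

## 4. The speed of convergence and the Rényi dimensions of $\nu$

In this section 3° holds and $\nu$ is fixed. Constants may depend on $\nu$ and on the exponent $\theta$ below.

For $0\le\gamma\le1$, let $S_j(\gamma)$ be the $\ell^{1/\gamma}$ norm of the vector $(\nu(I))_{I\in\mathcal D_j}$, the value $\gamma=0$ giving the maximum norm. Put

$$\tau(\gamma)=\liminf_{j\to\infty}\frac{\log S_j(\gamma)}{\log 2^{-j}} .$$

For $\gamma<1$ we have $\tau(\gamma)=(1-\gamma)D_{1/\gamma}$, where $D_t$ is the lower Rényi dimension of $\nu$ of order $t$. Comparison of $\ell^p$ norms gives $0\le\tau(\gamma)-\tau(\gamma')\le d(\gamma'-\gamma)$ for $\gamma\le\gamma'$. Also $\tau(1)=0$.

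For $0\le\theta\le1$ define

$$\gamma(\theta)=\big(1-(1-\theta)q/r\big)_+,\qquad b(\theta)=sq(1-\theta)-\theta qd/2,\qquad H(\theta)=\tau(\gamma(\theta))+b(\theta).$$

The function $H$ is continuous and strictly decreasing, and $H(0)>0>H(1)$. Let $\theta_*$ be its zero.

THEOREM 4.1. *Under 3°, for every probability measure $\nu$ on $Q$,*

$$\limsup_{n\to\infty}\frac{\log R_n(\mu,\nu)}{\log n}=-\frac{q\,\theta_*}{2}.$$

*If $\gamma(\theta_*)>0$, then*

$$\text{(4.1)}\qquad \theta_*=\frac{2\alpha}{2\alpha+d},\qquad \alpha=m-\frac{d-D_t}{r},\qquad \frac1t=1-\frac{qd}{r(2\alpha+d)} .$$

*Otherwise $\theta_*=(2s+2D_\infty/q)/(2s+d)$.*

PROOF. The last two assertions restate $H(\theta_*)=0$. For the first, Theorem 3.1 and Remark 3.1 allow us to replace $R_n$ by $\Phi_n=\Phi_n(\lambda,\nu)$. We write $\gamma=\gamma(\theta)$ and $b=b(\theta)$.

Let $0<\theta<\theta_*$. Since $H(\theta)>0$, we have $\sum_jS_j(\gamma)2^{-jb}<\infty$. For $(a_I)\in\mathcal A_k$ put $c_I=(a_I/h_I^s)^r$ and $T=\sum c_I$. Because $c_I\le1$ and $(1-\theta)q/r\ge1-\gamma$,

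$$a_I^q\le\Big(\frac{k}{nh_I^d}\Big)^{\theta q/2}\big(h_I^sc_I^{1/r}\big)^{(1-\theta)q}\le(k/n)^{\theta q/2}\,h_I^{b}\,c_I^{1-\gamma}.$$

Hölder's inequality on each level gives

$$\sum_I\nu(I)a_I^q\le C(k/n)^{\theta q/2}\,T^{1-\gamma}.$$

The quotient in (1.3) is therefore at most $C(k/n)^{\theta q/2}$. It is also at most $e^{-k}$. Using the first bound for $k\le q\log n$ and the second for larger $k$, we find $\Phi_n\le C(\log n/n)^{\theta q/2}$ for $n\ge3$.

Conversely, suppose that $\Phi_n\le Cn^{-\theta q/2}$ for all $n$, where $0<\theta<1$. Fix $j$, put $h=2^{-j}$, and let $\nu_1\ge\nu_2\ge\cdots$ be the masses of the cubes in $\mathcal D_j$. Give the $N$ heaviest cubes the height $a=h^sN^{-1/r}$. For $n=\lfloor h^{-d}a^{-2}\rfloor$ this family belongs to $\mathcal A_{3^d}$, and $T=1$. Hence $N\nu_Na^q\le C(h^da^2)^{\theta q/2}$, that is,

$$\nu_N\le CN^{-1+(1-\theta)q/r}\,h^{-b}.$$

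If $\gamma>0$, raise this to the power $1/\gamma$ and sum over $N\le2^{jd}$. If $\gamma=0$, take $N=1$. In either case $S_j(\gamma)\le C(1+j)h^{-b}$. Thus $H(\theta)\ge0$, and so $\theta\le\theta_*$. ∎

*Remark* 4.1. A point mass has $D_t=0$ for all $t$, which gives the pointwise exponent $\theta_*=2s/(2s+d)$. Lebesgue measure has $D_t=d$, which gives the two regimes of [12].

For an intermediate example take $d=m=1$ and $r=q=2$. Let $\nu$ make the binary digits of $x$ independent, with probabilities $p$ and $1-p$. Then the exponent $\theta_*$ of the mean square error solves

$$\Big(\frac p2\Big)^{1/\theta}+\Big(\frac{1-p}2\Big)^{1/\theta}=\frac14 .$$

It runs from $1/2$ at $p=1$ to $2/3$ at $p=1/2$.

## 5. The points of slow convergence for a fixed regression function

We keep condition 3° and return to the mean square error at a point. For a sequence of estimators $\hat\eta_n$ and a fixed law satisfying (A), let

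$$\rho(x)=\liminf_{n\to\infty}\frac{-\log\mathrm E[\hat\eta_n(x)-\eta(x)]^2}{\log n}.$$

Define the increasing function $\psi$ and the lower local dimension $d_\nu$ of a measure $\nu$ by

$$\psi(D)=\frac{2(s+D/r)}{2(s+D/r)+d},\qquad d_\nu(x)=\liminf_{j\to\infty}\frac{\log\nu(I_j(x))}{\log2^{-j}} .$$

Suppose that $\nu$ charges at most $C2^{jD}$ cubes of $\mathcal D_j$ for every $j$. Then the cubes of mass less than $j^{-2}2^{-jD}$ have total mass at most $Cj^{-2}$. By the Borel–Cantelli lemma,

$$\text{(5.1)}\qquad d_\nu(x)\le D\qquad\text{for }\nu\text{-almost every }x .$$

In particular, (5.1) always holds with $D=d$.

THEOREM 5.1. *Assume 3°.*

(i) *There is a sequence of estimators, depending only on $d$, $m$ and $g_0$, with the following properties under* (A). *For every probability measure $\nu$ on $Q$, $\rho(x)\ge\psi(d_\nu(x))$ for $\nu$-almost every $x$. Moreover,*

$$\dim_H\{x:\rho(x)\le\psi(D)\}\le D\qquad(0\le D\le d).$$

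(ii) *For every sequence of estimators and every $\nu$ there is an $\eta\in W$ such that, with standard normal errors, $\rho(x)\le\psi(d_\nu(x))$ for $\nu$-almost every $x$.*

(iii) *For every sequence of estimators there is a single $\eta\in W$ such that, with standard normal errors, the set $\{x:\rho(x)\le\psi(D)\}$ is nonempty and has Hausdorff dimension at least $D$ for every $D\in[0,d]$.*

Solving $t=\psi(D)$ for $D$ gives (1.5). Part (i) combines a local bound of the kind given in [7] and [11] with the usual covering argument for Hölder singularities (see [8]). Parts (ii) and (iii) show that no estimator improves on it.

PROOF. (i) Let $n\ge3$. For each cube $J\ni x$ with $a_J=\{\log n/(nh_J^d)\}^{1/2}\le1$, form the interval with centre $T_{J,a_J}(x)$ and radius $C_1a_J$. Here Lemma 2.2 is used with $\lambda$, as in Remark 3.1. Starting from zero, project successively on these intervals, from the largest cube to the smallest. Finally project on $[-1,1]$.

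There are $O(\log n)$ intervals, and each has $k(J,a_J)\ge\log n$. Lemmas 2.1–2.3 with $q=2$ give

$$\mathrm E[\hat\eta_n(x)-\eta(x)]^2\le C\inf_{J\ni x}\Big\{h_J^{2s}\kappa(J)^{2/r}+\frac{\log n}{nh_J^d}\Big\}.$$

For cubes with $a_J>1$ this bound holds because the error is at most 2. It follows that $\rho(x)\ge\psi(D')$ whenever

$$\text{(5.2)}\qquad \kappa(I_j(x))\le2^{-jD'}\qquad\text{for all large }j .$$

Condition (5.2) always holds with $D'=0$. For $D'>0$, at most $2^{jD'}$ cubes of $\mathcal D_j$ violate the inequality in (5.2). The set where (5.2) fails therefore has Hausdorff dimension at most $D'$. Letting $D'\downarrow D$ proves the dimension bound.

Furthermore,

$$\nu\{x:\kappa(I_j(x))>j^2\nu(I_j(x))\}\le j^{-2}.$$

By the Borel–Cantelli lemma, for $\nu$-almost every $x$ condition (5.2) holds for all $0\le D'<d_\nu(x)$. This proves the remaining assertion.

(ii) For $j\ge1$ and $I\in\mathcal D_j$ put $a_I=j^{-2}h_I^s\nu(I)^{1/r}$. Let the $\xi_I$ be independent and uniform on $[0,1]$, and set

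$$\eta_\xi=\varepsilon\sum_{j\ge1}\sum_{I\in\mathcal D_j}\xi_Ia_I\varphi_I .$$

The cubes $3I$ of one level have bounded overlap. Hence the $j$th inner sum has supremum norm at most $Cj^{-2}$, and its $m$th derivative has $L_r$ norm at most $Cj^{-2}$. For a small fixed $\varepsilon$, therefore, $\eta_\xi\in W$ for all $\xi$.

Fix $x$ with $d_\nu(x)\le d$, so that $\nu(I_j(x))>0$ for all $j$. Put $I=I_j(x)$ and $n_j=\lfloor h_I^{-d}a_I^{-2}\rfloor$, and condition on all coefficients except $\xi_I$. Consider two values $z,z'$ of $\xi_I$ at sample size $n_j$. By (3.2) and 3°, their likelihood ratio satisfies $\mathrm E_1Z\le C$. Thus

$$\int\min(dP_0,dP_1)\ge\frac{P_1\{Z\le2C\}}{2C}\ge\frac1{4C},$$

and the two mean square errors at $x$ have sum at least $ca_I^2(z-z')^2$.

For a small constant $c'$, the values of $\xi_I$ at which the mean square error is less than $c'j^{-4}a_I^2$ consequently form a set of diameter at most $j^{-2}$. By the Borel–Cantelli lemma, for almost every $\xi$,

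$$\mathrm E[\hat\eta_{n_j}(x)-\eta_\xi(x)]^2\ge c'j^{-4}a_{I_j(x)}^2\qquad\text{for all large }j .$$

Put $\alpha=s+d_\nu(x)/r$. Along a subsequence realizing $d_\nu(x)$ we have

$$a_{I_j(x)}=2^{-j(\alpha+o(1))},\qquad n_j=2^{j(2\alpha+d+o(1))}.$$

Hence $\rho(x)\le\psi(d_\nu(x))$ for almost every $\xi$. By (5.1) and Fubini's theorem, there is one $\xi$ for which this holds at $\nu$-almost every $x$.

(iii) For each rational $D\in[0,d]$ choose a probability measure $\nu_D$ on $Q$ which charges at most $C_D2^{jD}$ cubes of $\mathcal D_j$, and gives each of them mass at most $C_D2^{-jD}$. A point mass serves for $D=0$, and $\lambda$ serves for $D=d$. In between, take the natural measure on a product of $d$ self-similar Cantor sets of dimension $D/d$.

Let $\nu$ be a mixture of the $\nu_D$ with positive weights, and take $\eta$ from (ii). Since $\nu$ dominates a multiple of $\nu_D$, we have $d_\nu\le d_{\nu_D}$. By (5.1), the set $\{\rho\le\psi(D)\}$ has full $\nu_D$-measure. It is therefore nonempty, and the mass distribution principle shows that its dimension is at least $D$. These sets increase with $D$, so the conclusion extends to irrational $D$. ∎
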